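# Exact Prediction in Linear Time with Infinite Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact computation of the state distribution after $T$ steps in a generalized Dirichlet mixture of Markov chains. Maystre et al. [2022] solve this problem in time $O(T^2N^2)$ when the transition graph on $N$ states is acyclic apart from self-loops. We remove the assumption on the graph and improve the dependence on $T$. For any graph with $m$ edges and any parameters, an explicit recurrence yields all distributions up to time $T$ in $2^{O(m)}T$ operations, or the last one in $2^{O(m)}\tilde O(\sqrt T)$ operations. On the graphs covered by the earlier result, $m\,\tilde O(T)$ operations suffice. The general problem is #P-hard, and under the exponential time hypothesis the factor $2^{O(m)}$ cannot be improved to $2^{o(m)}$.

## 1 INTRODUCTION

Multistate models are used to forecast where a patient or a customer will be at some later date. Many such processes revisit their states: patients relapse, and customers cancel a subscription and come back.

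Maystre et al. [2022] model each trajectory by its own Markov chain, whose transition matrix $\Theta$ has independent generalized Dirichlet rows. Given an initial distribution $\pi_0$, the forecast at horizon $T$ is

$$\pi_T^\star=\mathbf E[\pi_0^\top\Theta^T].$$

The mixture is not Markovian, so $\pi_T^\star$ cannot be obtained from $\pi^\star_{T-1}$ in the usual way. Their Proposition 1 computes it exactly in time $O(T^2N^2)$, provided that a state can never be re-entered once it has been left. For other graphs they know of no comparable iteration. They mention an exact method that is polynomial in $T$ but impractical, and they recommend sampling. Indeed, on a fixed complete graph, a direct sum over transition counts has order $T^{N(N-1)}$ terms.

### 1.1 OUR CONTRIBUTION

We show that an iteration exists on every graph. It tracks quantities indexed by the spanning forests of an auxiliary graph (Section 3). The cost of one step is bounded independently of the horizon and of the parameter values.

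This gives the following bounds (Theorem 1, Section 4). Here $m\le N^2$ is the number of admissible transitions, and $r$ is the largest number of independent cycles in a strongly connected component.

| Graph | Output | Cost |
|---|---|---|
| Any | $\pi^\star_1,\dots,\pi^\star_T$ | $2^{O(m)}T$ |
| Any | $\pi^\star_T$ | $2^{O(m)}\tilde O(\sqrt T)$ |
| Any | $\pi^\star_T$, from $L$-bit rationals | $2^{O(m)}\tilde O(LT)$ bit operations |
| Bounded $r$ | $\pi^\star_1,\dots,\pi^\star_T$ | $m^{O(r)}\tilde O(T)$ |
| Acyclic apart from self-loops | $\pi^\star_1,\dots,\pi^\star_T$ | $m\,\tilde O(T)$ |

We also show that, in bit complexity, the dependence on each of $T$, $m$ and $r$ is close to optimal (Theorem 2, Section 5). The bounds for $m$ and $r$ assume the exponential time hypothesis.

**A Note on Terminology.** An *operation* is an exact addition, subtraction, multiplication, division or zero test on real numbers. Bit operations are always named as such. The notation $\tilde O(x)$ means $x\log^{O(1)}x$.

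## 2 RELATED WORK

**Bayesian Markov Chains.** The distribution of transition counts goes back to Whittle [1955], and chains with random transition matrices are treated by Martin [1967]. Duff [2003] observes that exact finite-horizon methods either enumerate count configurations or are limited to two states, and develops a diffusion approximation. We know of no better published exact bound for the present model than that of Maystre et al. [2022].

**Hypergeometric Systems on Graphs.** The closest work in technique is by Sabot [2006]. He splits each vertex in two and uses fundamental cycles to derive a differential system, indexed by spanning trees, for Laplace transforms of occupation densities in a Dirichlet environment. We borrow both devices. His system concerns a different functional and does not address finite-horizon probabilities. Our cycle relations are of the type found in the quantum differential equation of a hypertoric variety [McBreen and Shenfeld, 2013]. Our products of linear forms are modeled on the stable bases of Maulik and Okounkov [2019]. The proofs below use no results from these theories.

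**Holonomic Methods.** General theory [Lipshitz, 1988, Wilf and Zeilberger, 1992] implies that sums such as ours satisfy *some* linear recurrence with polynomial coefficients. That existence statement is therefore not new. What we add is an explicit recurrence of single-exponential size, together with a treatment of its singular steps whose cost is uniform over all parameters. Recurrences have been used in a similar spirit for contingency tables [Tachibana et al., 2018]. The techniques we use to reach a distant term of a recurrence are those of Chudnovsky and Chudnovsky [1988].

## 3 A RECURRENCE ON SPANNING FORESTS

We first express the prediction through sums over circulations, and then give a recurrence for these sums. The proofs for this section are in Appendix A.

### 3.1 PRELIMINARIES

Let $\mathcal G=([N],\mathcal E)$ be the transition graph and $m=|\mathcal E|$. State $i$ has ordered successors $j_1,\dots,j_{d_i}$, with $d_i\ge1$; absorbing states carry a self-loop. In stick-breaking form [Connor and Mosimann, 1969], the generalized Dirichlet distribution is

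$$\theta_{ij_c}=\xi_{ic}\prod_{c'<c}(1-\xi_{ic'}),$$

where $\xi_{id_i}=1$ and the other $\xi_{ic}\sim\mathrm{Beta}(\alpha_{ic},\beta_{ic})$ are independent.

The *cycle rank* of a graph is the number of arcs, minus the number of nodes, plus the number of connected components (ignoring directions). Let $r$ be the largest cycle rank of a strongly connected component of $\mathcal G$. Then $1\le r\le m$, and $r=1$ for the graphs in Proposition 1 of Maystre et al.

A *circulation* is an integer vector $k=(k_e)$ on the arcs of a graph, with equal inflow and outflow at every node. Its entries may be negative. We write $(a)_n=a(a+1)\cdots(a+n-1)$.

We use standard fast arithmetic [von zur Gathen and Gerhard, 2013]. Polynomials of degree $n$ can be multiplied in $\mathsf M(n)=O(n\log n\log\log n)$ operations and evaluated at $n$ points in $O(\mathsf M(n)\log n)$ operations. Products and greatest common divisors of $n$-bit integers take $\tilde O(n)$ bit operations.

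### 3.2 FROM TRAJECTORIES TO CIRCULATIONS

The *decision graph* $D$ has the $m$ nodes $(i,c)$, $1\le c\le d_i$. Each arc $e$ has a random weight $y_e$, a parameter $\gamma_e>0$ and a duration $\tau_e$:

| Arc | $y_e$ | $\gamma_e$ | $\tau_e$ |
|---|---|---|---|
| $(i,c)\to(j_c,1)$, for $c<d_i$ | $\xi_{ic}$ | $\alpha_{ic}$ | 1 |
| $(i,c)\to(i,c+1)$, for $c<d_i$ | $1-\xi_{ic}$ | $\beta_{ic}$ | 0 |
| $(i,d_i)\to(j_{d_i},1)$ | 1 | 1 | 1 |

There are at most $2m$ arcs, and every directed cycle has positive duration. For a vector $k$ on the arcs, put $\tau(k)=\sum_e\tau_ek_e$, and let $k_v$ be the sum of $k_e$ over all arcs of $D$ leaving $v$. The same convention defines $\gamma_v$. For nonnegative integer $k$, the moments of the beta distribution give

$$\mathbf E[y^k]=\frac{\prod_e(\gamma_e)_{k_e}}{\prod_v(\gamma_v)_{k_v}}.\tag{1}$$

For a set $U$ of nodes, let $D_U$ be the induced subgraph. Let $Y_U$ be its adjacency matrix, with entries $y_ex^{\tau_e}$ for a formal variable $x$. Walks from $i$ to $j$ in $\mathcal G$ correspond to walks from $(i,1)$ to $(j,1)$ in $D$. Hence, when $U$ contains all nodes,

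$$\sum_{t\ge0}\pi_t^\star(j)\,x^t=\sum_i\pi_0(i)\,\mathbf E\big[(I-Y_U)^{-1}_{(i,1),(j,1)}\big].\tag{2}$$

Summing over the nonnegative circulations of $D_U$, define

$$Z_U(x;\gamma)=\sum_{k}x^{\tau(k)}\prod_e\frac{(\gamma_e)_{k_e}}{k_e!}\prod_v\frac{k_v!}{(\gamma_v)_{k_v}}.$$

**Lemma 1.** *Let $s,v\in U$, and let $\nu$ be zero or the indicator of one arc of $D$. Then*

$$\mathbf E\big[y^\nu(I-Y_U)^{-1}_{sv}\big]=\sum_\mu(-1)^{\mathrm{cyc}(\mu)}x^{\tau(\mu)}\,\mathbf E[y^{\mu+\nu}]\,Z_U(x;\gamma+\mu+\nu).$$

*Here $\mu$ ranges over the indicators of arc sets of $D_U$ formed by a simple directed path from $s$ to $v$ and $\mathrm{cyc}(\mu)\ge0$ directed cycles, all node-disjoint. There are at most $2^\rho$ terms, where $\rho$ is the cycle rank of $D_U$.*

It thus suffices to compute the coefficients $z_t=[x^t]Z_U(x;\gamma)$ for arbitrary positive $\gamma$.

### 3.3 THE RECURRENCE

**The Split Graph.** Delete the nodes and arcs of $D_U$ that lie on no directed cycle, since nonnegative circulations do not use them. If nothing remains, $Z_U=1$. Otherwise, form a graph $H$ as follows.

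- Each node $v$ becomes a *node arc* $v^-\to v^+$ of duration 0, with $(a^0_e,b^0_e)=(1,\gamma_v)$.
- Each arc $e=(v,w)$ becomes an *ordinary arc* $v^+\to w^-$ of duration $\tau_e$, with $(a^0_e,b^0_e)=(\gamma_e,1)$.

The graph $H$ has $p\le3m$ arcs and no self-loops, and its components are strongly connected. Summing over its circulations,

$$z_t=\sum_{k\ge0,\ \tau(k)=t}\ \prod_e\frac{(a_e^0)_{k_e}}{(b^0_e)_{k_e}}.$$

Fix a root in each component of $H$. A *forest* is a choice of one spanning tree in each component, ignoring directions. Let $K$ be the number of forests. By strong connectivity, we can fix a forest $S^*$ whose arcs all point toward the roots.

**Perturbed Weights.** We work in the power series ring $\mathbf R[[\eta]]$, in the manner of the Frobenius method. This will prevent divisions by zero. Put

$$a_e=a_e^0-\mathbf 1_{\{e\in S^*\}}+\eta,\qquad b_e=\begin{cases}1&\text{on ordinary arcs,}\\ b_e^0-\eta&\text{on node arcs.}\end{cases}$$

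For a circulation $k$, let $h(k)=\prod_e(a_e)_{k_e}/(b_e)_{k_e}$ if $k\ge0$, and $h(k)=0$ otherwise. The denominators are invertible because $b_e^0>0$. For a polynomial $g$ in $k$, write

$$\langle g\rangle_t=\sum_{\tau(k)=t}g(k)h(k).$$

A nonnegative circulation of duration $t$ is a sum of at most $t$ directed cycles. The sum is therefore finite. It vanishes for $t<0$ and equals $g(0)$ for $t=0$.

**State Variables.** A *dart* $f$ is an arc $e$ together with a direction of traversal, and $\bar f$ is the opposite dart. A forward dart has duration $\tau_e$, and a backward dart has duration $-\tau_e$. Define

$$u_f(k)=\begin{cases}k_e+a_e&\text{if $f$ is forward,}\\ k_e+b_e-1&\text{if $f$ is backward.}\end{cases}$$

Given a forest $S$, traverse each of its arcs toward the root, and let $\Phi_S$ be the product of the corresponding $u_f$. We track

$$F_S(t)=\langle\Phi_S\rangle_t .$$

The *height* of $S$ is the sum, over all nodes, of the signed duration of the path in $S$ from that node to its root.

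For $e\notin S$, let $\lambda_e$ be the signed duration of the unique cycle in $S+e$, traversed so that $e$ is forward. Call $e$ *active* for $S$ if $\lambda_e\neq0$. For an active arc, traverse this cycle in the direction of positive duration, starting at its node nearest to the root. Call the darts $f_1,\dots,f_\ell$, and let $j$ be the position of $e$. Let $S_i$ be the forest obtained from $S+e$ by removing the arc of $f_i$, so that $S_j=S$. Finally, set

$$\delta_i=u_{f_i}-u_{\bar f_i},\qquad c_e=\begin{cases}b_e-1&\text{if }\lambda_e>0,\\a_e&\text{if }\lambda_e<0,\end{cases}\qquad\sigma_S=\sum_{e\text{ active}}\lambda_ec_e.$$

These three quantities do not depend on $k$ and have degree at most one in $\eta$. We suppress the dependence of the cycle data on the pair $(S,e)$.

**Lemma 2.** *There are sequences $W_{S,e}(t)$, equal to zero for $t\le0$, such that for all $t\ge1$,*

$$W_{S,e}(t)=W_{S,e}(t-|\lambda_e|)+\sum_{i=1}^{\ell}\delta_i\,F_{S_i}(t-|\lambda_e|),\tag{3}$$

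$$(t+\sigma_S)\,F_S(t)=\sum_{e\text{ active}}\lambda_e\Big(W_{S,e}(t)+\sum_{i>j}\delta_i\,F_{S_i}(t)\Big).\tag{4}$$

*Moreover:*

1. *Every forest $S_i$ on the right of (4) has smaller height than $S$.*
2. *For $t\ge1$, the polynomial $t+\sigma_S$ is nonzero. For each $S$, its constant term vanishes for at most one $t$.*
3. *$F_{S^*}(t)=A\,\eta^{\omega}\,(z_t+O(\eta))$, where $\omega$ counts the arcs of $S^*$ with $a^0_e=1$, and $A\neq0$ is the product of $a_e^0-1$ over the other arcs of $S^*$.*

### 3.4 CONNECTION TO SURVIVAL MODELS

Take a single node whose self-loop has a $\mathrm{Beta}(\alpha,\beta)$ weight. Then $H$ consists of a node arc $1$ and an ordinary arc $2$. With the root at the tail of arc 1, the two forests give

$$F_{\{1\}}(t)=(t+b_1-1)h(t),\qquad F_{\{2\}}(t)=(t+a_2)h(t).$$

Both auxiliary sequences equal $t(t+b_1-1)h(t)$, and (3) becomes

$$t(t+b_1-1)\,h(t)=(t-1+a_1)(t-1+a_2)\,h(t-1).$$

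The extracted coefficient is $z_t=(\alpha)_t/(\alpha+\beta)_t$, the beta-geometric survival function. Lemma 2 extends this one-step update to arbitrary graphs.

## 4 PREDICTIVE STATE DISTRIBUTION

By Lemma 2, each time step amounts to solving a triangular linear system. Algorithm 1 does so with truncated power series.

---

**Algorithm 1** Coefficients of $Z_U$.

**Require:** split graph $H$, horizon $T$

1. Represent all series modulo $\eta^P$, where $P=K+p+1$.
2. Set $F_S(0)=\Phi_S(0)$. Set all other values at times $t\le0$ to zero.
3. For $t=1,\dots,T$:
   - compute every $W_{S,e}(t)$ by (3);
   - compute every $F_S(t)$ by (4), in order of increasing height.
4. Return $z_t=A^{-1}[\eta^\omega]F_{S^*}(t)$ for $t=0,\dots,T$.

---

**Lemma 3.** *Algorithm 1 is exact for all positive parameters. If $H$ has cycle rank $\rho$, then $K\le\binom p\rho$, the setup cost is polynomial in $p$ and $\binom p\rho$, and each time step takes $O(\rho\,pK(K+p))$ operations.*

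Together with Lemma 1, this leads to our main result.

**Theorem 1.** *Consider any generalized Dirichlet mixture of Markov chains on any graph $\mathcal G$ with $m$ edges, any initial distribution $\pi_0$, and any $T\ge2$. The following can be computed exactly and deterministically, with absolute implied constants.*

*(a) All of $\pi_1^\star,\dots,\pi_T^\star$, in $2^{O(m)}T$ operations.*

*(b) The single distribution $\pi_T^\star$, in $2^{O(m)}\tilde O(\sqrt T)$ operations.*

*(c) The entries of $\pi_T^\star$ as reduced fractions, in $2^{O(m)}\tilde O(LT)$ bit operations, if the parameters and the entries of $\pi_0$ are ratios of $L$-bit integers.*

*(d) All of $\pi_1^\star,\dots,\pi_T^\star$, in $(1+m/r)^{O(r)}\,T+O(m^2\,\mathsf M(T))$ operations. If every cycle of $\mathcal G$ is a self-loop, $O(m\,\mathsf M(T))$ operations suffice.*

The proofs are in Appendix B. Conditioning on an observed history only updates the parameters, so the theorem also covers predictions given the past. It applies, for instance, to the three-state customer model of Maystre et al., whose complete graph is excluded by their Proposition 1.

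## 5 LOWER BOUNDS

The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{cn})$. In this section, inputs are rational and running times count bit operations.

**Theorem 2.**

*(a) For a fixed two-state model, an entry of $\pi_T^\star$ has reduced denominator at least $2^T$ for every $T$.*

*(b) Computing $\pi^\star_T$ is #P-hard under Turing reductions, even if $T\le N$ and the parameters are integers bounded by a polynomial in $N$. Under ETH, it cannot be done in time $2^{o(m)}(LT)^{O(1)}$.*

*(c) Under ETH, it cannot be done in time $f(r)\,(mLT)^{o(r/\log r)}$ for any function $f$.*

The proof is in Appendix C. By (a), the dependence on $T$ in Theorem 1(c) is optimal up to logarithms. By (b), its exponent must be linear in $m$ in the worst case. By (c), an exponent growing almost linearly with $r$, as in Theorem 1(d), is unavoidable.

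## 6 CONCLUSION

Exact prediction with infinite mixtures of Markov chains takes a number of operations linear in the horizon on every transition graph. Cycles affect the cost of one step, and under ETH they must do so.

Our results concern exact arithmetic. The recurrence involves subtractions, and we have not studied its floating-point stability. Sampling remains the natural choice for large, densely connected graphs. We leave the continuous-time model open.

## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 1

Cramer's rule and the permutation expansion of a cofactor give

$$(I-Y_U)^{-1}_{sv}=\frac{\sum_\mu(-1)^{\mathrm{cyc}(\mu)}y^\mu x^{\tau(\mu)}}{\det(I-Y_U)}.$$

When $s=v$, the path in $\mu$ is the single node $s$.

The master theorem of MacMahon [1915] states that, as formal series in the entries of a square matrix $Y$,

$$\frac1{\det(I-Y)}=\sum_{n\ge0}\Big[\prod_v\zeta_v^{n_v}\Big]\prod_v\Big(\sum_wY_{vw}\zeta_w\Big)^{n_v},$$

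where $n$ ranges over nonnegative integer vectors and the brackets extract a coefficient. Expand each power by the multinomial theorem. The terms that survive have inflow and outflow $n_v$ at each node $v$, so

$$\frac1{\det(I-Y_U)}=\sum_{k}\frac{\prod_vk_v!}{\prod_ek_e!}\,y^kx^{\tau(k)},$$

summed over nonnegative circulations. Only finitely many terms contribute to each power of $x$.

Multiply by $y^{\mu+\nu}$ and take expectations. By (1) and the identity $(a)_{n+n'}=(a)_n(a+n)_{n'}$, the result is $\mathbf E[y^{\mu+\nu}]\,Z_U(x;\gamma+\mu+\nu)$. This proves the formula.

The difference of any two vectors $\mu$ is a circulation. They are therefore distinct elements of one coset of the binary cycle space, which has $2^\rho$ elements. ∎

### A.2 PROOF OF LEMMA 2

**A Balance Identity.** Let $f_1,\dots,f_\ell$ be the darts of a simple cycle of $H$. Let $\chi$ be the circulation equal to $1$ on its forward arcs, $-1$ on its backward arcs, and $0$ elsewhere. We claim that for every circulation $k$,

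$$h(k)\prod_iu_{f_i}(k)=h(k+\chi)\prod_iu_{\bar f_i}(k+\chi).\tag{5}$$

Suppose first that $k$ and $k+\chi$ are both nonnegative. Then (5) follows arc by arc from

$$\frac{(a_e)_n}{(b_e)_n}(n+a_e)=\frac{(a_e)_{n+1}}{(b_e)_{n+1}}(n+b_e),$$

with $n=k_e$ on forward arcs and $n=k_e-1$ on backward arcs.

Suppose next that only $k$ is nonnegative, so that the right side is zero. The flow on a node arc is a sum of flows on ordinary arcs, so $k+\chi$ is negative on some ordinary arc $e$. Then $k_e=0$ and $\chi_e=-1$. The left side contains the factor $k_e+b_e-1=0$.

If only $k+\chi$ is nonnegative, apply the same argument to the reversed cycle. If neither is, both sides vanish. This proves (5).

**Telescoping Around a Cycle.** Fix $S$ and an active arc $e$. Write $f_i=(v_{i-1},v_i)$, where $v_0=v_\ell$ is the cycle node nearest to the root.

The arcs of $S+e$ outside the cycle are bridges, so their darts toward the root are the same in every $S_i$. Let $q$ be the product of their factors. On the cycle, the darts of $S_i$ toward the root are $\bar f_1,\dots,\bar f_{i-1}$ and $f_{i+1},\dots,f_\ell$. For $0\le i\le\ell$, define

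$$\Psi_i=q\prod_{l\le i}u_{\bar f_l}\prod_{l>i}u_{f_l}.$$

For $1\le i\le \ell$ we have $\Psi_{i-1}=u_{f_i}\Phi_{S_i}$ and $\Psi_i=u_{\bar f_i}\Phi_{S_i}$. Thus $\Psi_{i-1}-\Psi_i=\delta_i\Phi_{S_i}$, and summing gives

$$\Psi_n=\Psi_\ell+\sum_{i>n}\delta_i\Phi_{S_i}\qquad(0\le n\le\ell).\tag{6}$$

**Equation (3).** Define $W_{S,e}(t)=\langle\Psi_\ell\rangle_t$. We have $\tau(\chi)=|\lambda_e|$. Also $q(k+\chi)=q(k)$, since $q$ involves no arc of the cycle. Multiply (5) by $q(k)$ and sum over all circulations with $\tau(k)=t-|\lambda_e|$. This gives

$$W_{S,e}(t)=\langle\Psi_0\rangle_{t-|\lambda_e|}.$$

In particular, $W_{S,e}(t)=0$ for $t\le0$. Applying (6) with $n=0$ yields (3).

**Equation (4).** Every circulation $k$ is the sum, over $e\notin S$, of $k_e$ times the cycle of $S+e$ traversed with $e$ forward. Indeed, the difference is a circulation supported on a forest, and so is zero. Therefore $\tau(k)=\sum_{e\notin S}\lambda_ek_e$.

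The dart $f_j$ is forward exactly when $\lambda_e>0$. For either sign, $u_{\bar f_j}=k_e+c_e$. Hence

$$(\tau(k)+\sigma_S)\,\Phi_S=\sum_{e\text{ active}}\lambda_e(k_e+c_e)\Phi_S=\sum_{e\text{ active}}\lambda_e\Psi_j.$$

Substitute (6) with $n=j$ and apply $\langle\cdot\rangle_t$ to obtain (4).

**Claim 1.** Let $1\le i<\ell$. In passing from $S_i$ to $S_{i+1}$, the only paths to the root that change are those of $v_i$ and of the nodes attached to the cycle through $v_i$. In each of them, the segment $f_{i+1},\dots,f_\ell$ is replaced by $\bar f_i,\dots,\bar f_1$. This lowers the duration by $|\lambda_e|>0$. The heights of $S_1,\dots,S_\ell$ are thus strictly decreasing, and $S=S_j$.

**Claim 2.** The coefficient of $\eta$ in $\sigma_S$ is

$$-\sum_{\substack{e\text{ node arc}\\ \lambda_e>0}}\lambda_e-\sum_{\lambda_e<0}|\lambda_e|.$$

If it is nonzero, then $t+\sigma_S\ne0$. If it is zero, every active arc is ordinary and has $\lambda_e>0$. In that case all $c_e$ vanish, and $t+\sigma_S=t\neq0$. Finally, the constant term $t+\sigma_S|_{\eta=0}$ vanishes for at most one $t$.

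**Claim 3.** All darts of $S^*$ are forward. For $e\in S^*$,

$$(k_e+a_e)(a_e)_{k_e}=a_e(a_e+1)_{k_e}=a_e(a_e^0+\eta)_{k_e}.$$

It follows that

$$F_{S^*}(t)=\prod_{e\in S^*}(a_e^0-1+\eta)\ \sum_{k\ge0,\ \tau(k)=t}\ \prod_e\frac{(a_e^0+\eta)_{k_e}}{(b_e)_{k_e}}.$$

The first product is $A\eta^\omega(1+O(\eta))$, and the sum is $z_t+O(\eta)$. ∎

## B PROOFS FOR SECTION 4

### B.1 PROOF OF LEMMA 3

By Claim 1 of Lemma 2, each value is computed before it is needed.

Suppose that all values computed so far are correct modulo $\eta^{P'}$. Sums, products, and divisions by series with nonzero constant term preserve this property. By Claim 2, any other division is by a nonzero multiple of $\eta$, and there are at most $K$ such divisions in the entire run. In such a division, the exact numerator is divisible by $\eta$, because (4) holds in $\mathbf R[[\eta]]$. We shift its coefficients, and $P'$ drops by one.

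All values are therefore correct modulo $\eta^{P-K}=\eta^{p+1}$. Since $\omega\le p$, Claim 3 shows that the output is exact.

The complement of a forest has $\rho$ arcs. The forests, their heights and the coefficients of (3) and (4) can thus be found by examining $\binom p\rho$ arc sets. One time step involves $O(K\rho p)$ additions of series and multiplications or divisions by polynomials of degree at most one. Each costs $O(P)$ operations. ∎

### B.2 PROOF OF THEOREM 1

**Part (a).** Let $U$ contain all nodes. By (2) and Lemma 1, the answer is a linear combination of $2^{O(m)}$ series $Z_U$, each multiplied by a power of $x$. The scalar coefficients come from $\pi_0$ and (1). Since $p\le3m$ and $\binom p\rho\le8^m$, Lemma 3 computes each series up to order $T$ in $2^{O(m)}T$ operations.

**Part (b).** By the same decomposition, it suffices to compute one coefficient $z_n$ with $1\le n\le T$.

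Let $V(t)$ list all $F_S(t')$ and $W_{S,e}(t')$ with $t-p<t'\le t$. Its dimension is $2^{O(m)}$. As $1\le|\lambda_e|\le p$, equation (3) expresses $W_{S,e}(t)$ linearly in $V(t-1)$. The system (4) is triangular, with determinant $Q(t)=\prod_S(t+\sigma_S)$. Multiplying by its adjugate gives

$$Q(t)\,V(t)=R(t)\,V(t-1).$$

Here $Q$ and the entries of the matrix $R$ are polynomials in $(t,\eta)$ of degree at most $K+1$. Division-free back substitution finds them in $2^{O(m)}$ operations. Iterating,

$$Q(1)\cdots Q(n)\,V(n)=R(n)\cdots R(1)\,V(0).\tag{7}$$

By Claim 2, the lowest nonzero term of $Q(1)\cdots Q(n)$ is $A'\eta^{\omega'}$ for some $\omega'\le K$. By Claim 3, the coefficient of $\eta^{\omega+\omega'}$ in the $F_{S^*}(n)$ coordinate of (7) is $AA'z_n$. Since $\omega+\omega'<P$, it suffices to compute the two products in (7) modulo $\eta^P$.

Let $g=\lfloor\sqrt n\rfloor$. Form the polynomial matrix $R(t+g)\cdots R(t+1)$ by a balanced product tree. Its degree in $t$ is at most $g(K+1)$. Evaluate it at $t=0,g,\dots,(g-1)g$ by fast multipoint evaluation. Multiply these $g$ matrices in order, followed by the remaining $n-g^2\le2g$ factors. Treat $Q$ in the same way. The total cost is $2^{O(m)}\tilde O(\sqrt T)$.

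**Part (c).** Multiply $Q$ and $R$ by a common integer to clear their denominators. Their coefficients then have $2^{O(m)}L$ bits, as do the intermediate coefficients in their construction. At an integer $t\le T$, the coefficients in $\eta$ have $2^{O(m)}(L+\log T)$ bits.

Compute the products in (7) modulo $\eta^P$ by balanced product trees. A product of $s$ factors has coefficients of $2^{O(m)}s(L+\log T)$ bits. Each of the $O(\log T)$ levels therefore costs $2^{O(m)}\tilde O(LT)$ bit operations. Extracting $z_n$, combining the $2^{O(m)}$ resulting fractions, and reducing them fit within the same bound.

**Part (d).** Let $U$ be a strongly connected component of $D$ that contains an arc. For $c\ge2$, the only arc entering $(i,c)$ comes from $(i,c-1)$. So if $U$ contains $(i,c)$, it contains the whole path from $(i,1)$ to $(i,c)$. Contracting these paths preserves the cycle rank and produces a strongly connected subgraph of $\mathcal G$. Thus $D_U$ and its split graph have cycle rank $\rho\le r$.

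We have $\binom p\rho\le(3\mathrm em/r)^r$. Because $1\le r\le m$, this number, $2^r$ and $m$ are all at most $(1+m/r)^{O(r)}$.

Write $U(v)$ for the component of a node $v$. For $s\in U(v)$, and for arcs $e=(v,w)$ leaving $U(v)$, define

$$G_{sv}=\mathbf E\big[(I-Y_{U(v)})^{-1}_{sv}\big],\qquad X_{se}=x^{\tau_e}\,\mathbf E\big[y_e(I-Y_{U(v)})^{-1}_{sv}\big].$$

By Lemmas 1 and 3, these $O(m^2)$ series can all be computed up to order $T$ in $(1+m/r)^{O(r)}T$ operations. For a component without arcs, the inverse is just $1$.

Place the mass $\pi_0(i)$ at node $(i,1)$, and no mass elsewhere. Let $J_w$ be the expected generating function of walks that start from this distribution and end at $w$ on their first visit to $U(w)$. A walk never returns to a component it has left, and arcs whose tails lie in different components have independent weights. Hence

$$J_w=\pi_0(w)+\sum_{\substack{e=(v,w)\\ v\notin U(w)}}\ \sum_{s\in U(v)}J_sX_{se},\qquad \sum_t\pi^\star_t(j)\,x^t=\sum_{s\in U((j,1))}J_s\,G_{s,(j,1)}.$$

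Evaluating these formulas in topological order takes $O(m^2)$ products of truncated series. This proves the first bound.

If every cycle of $\mathcal G$ is a self-loop, apply the same decomposition directly to $\mathcal G$, with

$$G_i=\sum_n\mathbf E[\theta_{ii}^n]\,x^n,\qquad X_{ij}=\sum_n\mathbf E[\theta_{ii}^n\theta_{ij}]\,x^{n+1}.$$

Then $J_j=\pi_0(j)+\sum_{i\ne j}J_iX_{ij}$, and the generating function of $\pi_t^\star(j)$ is $J_jG_j$. This takes at most $2m$ products.

It remains to compute $G_i$ and $X_{ij}$. Without a self-loop at $i$, only $n=0$ contributes. Otherwise, by (1), $\mathbf E[\theta_{ii}^n\theta_{ij}]$ equals $\mathbf E[\theta_{ii}^n]$ times the mean of $\theta_{ij}$ under the parameters updated by $n$ self-transitions. For each $n$, the stick-breaking formula gives all these means by running products in $O(d_i)$ operations. The case $j=i$ supplies $\mathbf E[\theta_{ii}^{n+1}]$. All coefficients together cost $O(mT)$ operations. ∎

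## C PROOF OF THEOREM 2

Both reductions use polynomial interpolation, as in Valiant [1979].

### C.1 PART (a)

Start in state 1, let $\theta_{11}\sim\mathrm{Beta}(\frac12,\frac12)$, and let state 2 be absorbing. Then

$$\pi_T^\star(1)=\frac{(1/2)_T}{T!}=\frac{1\cdot3\cdots(2T-1)}{2^T\,T!}.$$

The numerator is odd, so $2^T$ divides the reduced denominator. ∎

### C.2 PART (b)

Counting Hamiltonian cycles is #P-hard [Valiant, 1979]. Under ETH, their existence in a graph with $n$ vertices and $m'$ edges cannot be decided in time $2^{o(n+m')}$ [Impagliazzo et al., 2001; Cygan et al., 2015, Chapter 14].

Take an undirected graph with $n\ge3$ vertices and degrees $d_v\ge1$, and fix a vertex $s$. Replace each edge by two opposite arcs. Redirect all arcs entering $s$ to a new state $s'$, whose only successor is a new absorbing state. Thus $N=n+2$ and $m=2m'+2$. Start at $s$ and let $T=n$. Give each original vertex a $\mathrm{Dirichlet}(\varepsilon,\dots,\varepsilon)$ row, that is, $\alpha_{vc}=\varepsilon$ and $\beta_{vc}=(d_v-c)\varepsilon$.

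The probability of a trajectory is a product of factors $(\varepsilon+k)/(d_v\varepsilon+j)$. Here $j$ counts the earlier departures from the current vertex $v$, and $k$ counts the earlier uses of the chosen arc. For $j=0$, the factor is $1/d_v$. Therefore

$$\pi_n^\star(s')\prod_v\prod_{j=1}^n(d_v\varepsilon+j)$$

is a polynomial in $\varepsilon$ of degree at most $n^2$. Queries at $\varepsilon=1,\dots,n^2+1$ determine it. They thus determine the value of the rational function $\pi_n^\star(s')$ at $\varepsilon=0$.

At $\varepsilon=0$, a trajectory contributes only if every departure from a vertex repeats the first departure from that vertex. If such a trajectory revisits an original vertex, it cycles forever and never reaches $s'$. The contributing trajectories that are at $s'$ at time $n$ therefore visit each original vertex exactly once. Each has weight $\prod_vd_v^{-1}$.

The value at zero is thus $2\prod_vd_v^{-1}$ times the number of Hamiltonian cycles. Both assertions follow. ∎

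### C.3 PART (c)

In *partitioned subgraph isomorphism*, we are given a pattern graph with $\kappa$ edges and a host graph on $[n]$. The host vertices are partitioned into classes $V_i$, one for each pattern vertex $i$. We must choose $v_i\in V_i$ so that $v_i$ and $v_j$ are adjacent for every pattern edge $ij$. Under ETH, no algorithm solves this problem in time $f(\kappa)\,n^{o(\kappa/\log\kappa)}$, for any function $f$ [Marx, 2010].

We may assume that the pattern has no isolated vertex, and that some host edge joins $V_i$ to $V_j$ for every pattern edge $ij$.

**From Subgraphs to Circulations.** We use a standard encoding by sums of squares. Let $\varphi(v)=v+(2\kappa n+1)v^2$. A sum of at most $2\kappa$ values $\varphi(v)$ determines both $\sum v$ and $\sum v^2$.

Build a network with a hub $o$, a node $i$ for each pattern vertex, and a node $ij$ for each pattern edge. Each arc has a list of allowed values:

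- the arc $o\to i$ allows $\deg(i)\,\varphi(v)$ for $v\in V_i$;
- for each endpoint $i$ of $ij$, the arc $i\to ij$ allows $\varphi(v)$ for $v\in V_i$;
- the arc $ij\to o$ allows $\varphi(u)+\varphi(v)$ for adjacent $u\in V_i$ and $v\in V_j$.

Call a circulation *valid* if it respects all lists. A solution of the instance gives a valid circulation.

Conversely, take a valid circulation, and let $v_i$ be the vertex encoded on $o\to i$. By conservation at $i$, the vertices encoded on the outgoing arcs have mean $v_i$ and mean square $v_i^2$. They are therefore all equal to $v_i$. The sum and the sum of squares determine an unordered pair, so conservation at $ij$ forces $v_i$ and $v_j$ to be adjacent.

The network is strongly connected, has cycle rank $2\kappa$, and has $E\le5\kappa$ arcs. Let $J$ be the sum, over the arcs leaving $o$, of their largest allowed values. Then $J=n^{O(1)}$, and the flow through $o$ in any valid circulation is at most $J$.

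**From Circulations to Predictions.** Replace each arc $e$ by a path with $J$ interior states $(e,c)$, for $0\le c<J$. State $(e,c)$ continues along the path with a $\mathrm{Beta}(\alpha_{ec},\beta_{ec})$ probability. Otherwise it moves to a common absorbing state. Set all parameters at the network nodes to 1. The resulting model has $r=2\kappa$.

Start at $o$, fix $s\in[J]$, and let $T=3(J+1)s$. Every excursion from $o$ back to $o$ takes $3(J+1)$ steps, so

$$\pi_T^\star(o)=\sum_kC(k)\prod_e\prod_{c=0}^{J-1}\frac{(\alpha_{ec})_{k_e}}{(\alpha_{ec}+\beta_{ec})_{k_e}}.\tag{8}$$

The sum is over nonnegative circulations of the network with flow $s$ through $o$; in particular, $k_e\le J$. The coefficient $C(k)$ does not depend on the $\alpha_{ec}$ or $\beta_{ec}$. It is positive, because $k$ decomposes into directed cycles through $o$, which can be traversed one after another.

Let $g_e(l)=0$ if $l$ is allowed on $e$, and $g_e(l)=1$ otherwise. Note that $g_e(0)=1$. For variables $\zeta$ and $\varepsilon$, put

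$$\alpha_{ec}=\zeta-c+\varepsilon^{1+g_e(c+1)},\qquad\alpha_{ec}+\beta_{ec}=2\zeta-c+\varepsilon^{1+g_e(c)}.$$

Multiplying (8) by $\prod_{e,c}(\alpha_{ec}+\beta_{ec})_J$ gives a polynomial of degree at most $\Delta=2EJ^2$ in each variable. Take $\varepsilon\in[\Delta+1]$, and let $\zeta$ range over the first $\Delta+1$ integers above $J+(\Delta+1)^2$. On this grid, all parameters are positive integers bounded by $n^{O(1)}$. Polynomially many prediction queries thus recover (8) as a rational function of $(\zeta,\varepsilon)$.

Now set $\zeta=0$, which leaves the denominator a nonzero polynomial, and let $\varepsilon\to0$. The factor indexed by $(e,c)$ in (8) tends to 1 if $c\ge k_e$. If $c<k_e$, it equals $\varepsilon^{g_e(c+1)-g_e(c)}(1+o(1))$. The product over $c$ telescopes to $\varepsilon^{g_e(k_e)-1}(1+o(1))$. Therefore

$$\lim_{\varepsilon\to0}\ \varepsilon^{E}\,\pi_T^\star(o)\big|_{\zeta=0}=\sum_{k\text{ valid}}C(k).$$

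This limit can be read from the interpolated coefficients. It is positive exactly when a valid circulation with flow $s$ through $o$ exists.

Trying all $s\in[J]$ decides the instance with $n^{O(1)}$ queries, each having $r=2\kappa$ and $m,L,T\le n^{O(1)}$. An algorithm with the running time in (c) would therefore contradict ETH. ∎
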